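# Instability of Quantization in Additive Channels with Sharply Truncated Noise and Peak Amplitude Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does quantization remain optimal if uniform noise is not exactly uniform? We study the additive channel under a peak amplitude constraint alone, for noise densities that are positive and Lipschitz on a compact interval and zero outside it. For every such noise, the capacity-achieving input distribution consists of a bounded density and of mass points that can only sit where they sit for uniform noise. Unless the noise is exactly uniform, the density carries a probability bounded away from zero at all sufficiently large amplitudes. For truncated Gaussian noise this probability tends to one, although the optimal input is discrete for both Gaussian and uniform noise. For small strictly concave or strictly convex $C^1$ perturbations of the uniform log-density, and a non-integer ratio of input range to noise width, we find the support exactly: the two curvatures fill complementary systems of bands. A linear non-constant log-density gives full support at every amplitude, and we compute the corresponding capacity. Whenever the density is present, the best input with $M$ points misses the capacity by $\Theta(M^{-2})$.

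## I. Introduction

Under a peak amplitude (PA) constraint, the capacity of an additive channel is often achieved by finitely many mass points. Smith proved this for Gaussian noise [1], where the number and positions of the points are still being investigated [2]–[4]. Tchamkerten [5] and Fahs and Abou-Faycal [6] extended the result to classes of analytic noise densities. Oettli obtained it for certain piecewise constant densities, including the uniform one [7]. A known exception is one-sided exponential noise, whose optimal input mixes two mass points with a uniform density [8].

For uniform noise, a cost constraint can destroy discreteness. Stapmanns, Eilers, Dias, Kühn and Pfister [9] showed that an active strictly convex cost gives full support. They also showed that concave costs keep the input discrete, and observed that the mass points then never leave Oettli's positions. Zhang [10] solved the uniform noise channel under an average power constraint alone and found an absolutely continuous input.

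Can the shape of the noise cause such a transition when there is no cost? And are Oettli's positions a consequence of the flatness of the noise density, or only of its sharp edges? The analyticity arguments of [1], [5], [6] do not apply to densities with jumps, and the explicit solutions of [7], [9], [10] rely on flatness.

We answer both questions for densities that are positive and Lipschitz on a compact interval. The edges alone confine the mass points to Oettli's positions. Discreteness at large amplitude, in contrast, requires exact flatness. In particular, it fails for truncated Gaussian noise, which interpolates between the channels of Smith and Oettli.

## II. Problem statement

We consider the channel

$$Y=X+N,\qquad X\in[0,r],\qquad r>0,$$

where $N$ is independent of $X$. We scale the noise to unit width, so that $r$ is the ratio of input range to noise width, as in [9]. Logarithms are natural.

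**Assumption 1 (Sharply truncated noise).** The density $\phi$ of $N$ vanishes outside $[0,1]$. On $[0,1]$ it is Lipschitz with constant $\Lambda\ge0$ and satisfies $0<\phi_-\le\phi\le\phi_+$.

This assumption holds throughout. We write $\phi_0:=\phi(0)$ and $\phi_1:=\phi(1)$. By $\phi'$ we mean a Borel version of the derivative on $(0,1)$, bounded by $\Lambda$ and extended by zero. The letter $K$ denotes positive constants that may change from line to line. They depend only on $\phi_\pm$ and an upper bound for $\Lambda$, and never on $r$.

An input distribution $P$ with distribution function $F$ induces the right-continuous output density

$$p(y)=\int_{(y-1,y]}\phi(y-x)\,P(dx)=\phi_0F(y)-\phi_1F(y-1)+\int_0^1\phi'(z)F(y-z)\,dz.\tag{1}$$

The capacity is $C=h^*-h(N)$, where $h^*$ is the supremum of the differential entropy $h(Y)$. The uniform input and the range of $Y$ give

$$\log r\le h^*\le\log(r+1).\tag{2}$$

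**Definition 2.** Let $n:=\lfloor r\rfloor+1$ and $\rho:=r-\lfloor r\rfloor$. Oettli's positions form the set

$$S_0:=\{k,\ k+\rho\mid k=0,\dots,n-1\}.$$

For $t\in T:=(0,1)\setminus\{\rho\}$, let $L=L(t)$ be the number of points of $t+\mathbb Z$ in $[0,r]$. Thus $L=n$ for $t<\rho$ and $L=n-1$ for $t>\rho$.

The *reflection* $(X,N)\mapsto(r-X,1-N)$ preserves Assumption 1, the mutual information and $S_0$. It exchanges the grids $\{k\}$ and $\{k+\rho\}$.

## III. Results

### A. Capacity-achieving input distribution

We need three lemmas. The first contains the optimality conditions of Smith [1] in our setting.

**Lemma 3 (Optimality conditions).** *There is a unique capacity-achieving input distribution $P^*$. Let $S$ be its support and $p^*$ its output density. Then $\log p^*\in L^1(0,r+1)$, and*

$$\Psi(x):=h^*+\int_0^1\phi(z)\log p^*(x+z)\,dz$$

*is continuous and non-negative on $[0,r]$ and vanishes on $S$.*

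*Proof.* See Appendix A. ∎

Note that $\Psi$ is the capacity minus the marginal information density.

**Notation 4.** We use the rescaled quantities $\mu:=e^{h^*}P^*$, $q:=e^{h^*}p^*$ and $\ell:=\log q$, so that $\Psi(x)=\int_0^1\phi(z)\ell(x+z)\,dz$. A *gap* is a connected component of $[0,r]\setminus S$.

**Lemma 5 (Bounds on the output).** *Every interval of length one has $\mu$-mass at most $K$, and $1/K\le q\le K$ on $[0,r+1)$. Both $0$ and $r$ are mass points of $P^*$.*

*Proof.* See Appendix A. ∎

The third lemma separates the effect of the edges of $\phi$ from that of its shape. Let $\bar q(y)$ be the logarithmic mean of $q(y-)$ and $q(y)$. Define a signed measure and a function by

$$\sigma(B):=\phi_0\,\mu(B)-\phi_1\,\mu(B-1),\qquad w(y):=\int\phi'(y-x)\,\mu(dx).$$

**Lemma 6 (Curvature of the marginal information density).** *The function $\ell$ has bounded variation on $(0,r+1)$, with $d\ell=(\sigma+w\,dy)/\bar q$. The right and left derivatives of $\Psi$ are*

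$$\Psi'(x)=\int_{(x,x+1]}\phi(y-x)\,d\ell(y),\qquad \Psi'(x-)=\int_{[x,x+1)}\phi(y-x)\,d\ell(y).\tag{3}$$

*On $(0,r)$, the second derivative of $\Psi$ is the measure*

$$\Psi''(dx)=\phi_1\frac{\sigma(dx+1)}{\bar q(x+1)}-\phi_0\frac{\sigma(dx)}{\bar q(x)}+\kappa(x)\,dx,\tag{4}$$

*where*

$$\kappa(x):=\phi_1\frac{w(x+1)}{q(x+1)}-\phi_0\frac{w(x)}{q(x)}-\int\phi'(y-x)\,d\ell(y).\tag{5}$$

*Moreover:*

1. *$|\kappa|\le K\Lambda$.*
2. *The restriction of $\Psi''$ to $S\cap(0,r)$ is non-negative.*
3. *On every gap $(x_1,x_2)$ we have $\Psi''\ge\kappa\,dx$, and $\Psi'(x_1)\ge0\ge\Psi'(x_2-)$.*

*Proof.* See Appendix B. ∎

For uniform noise with a smooth cost $c$ and Lagrange multiplier $\lambda$, the term $\lambda c''$ would stand in place of $\kappa$ in (4). The shape of the noise therefore acts as an effective cost with curvature $\kappa$.

**Theorem 7 (Main Theorem).** *Under Assumption 1, the following holds.*

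**I. (Any shape.)** *For every $r>0$,*

$$P^*=\sum_{x\in S_0}m_x\delta_x+f(x)\,dx,\qquad m_x\ge0,\qquad 0\le f\le K\Lambda n.$$

*Thus there are no mass points outside $S_0$ and there is no singular continuous part. We write $W:=\int f$, so that $P^*$ is discrete if and only if $W=0$.*

**II. (Non-uniform noise.)** *Let $\phi$ be non-constant on $[0,1]$.*

- **IIa.** *There are $r_0,W_0>0$, depending only on $\phi$, such that $W\ge W_0$ for every $r\in\mathbb N$ and for every $r\ge r_0$.*
- **IIb.** *If $\phi\in C^2[0,1]$ and $\log\phi$ is concave or convex, then $W\to1$ as $r\to\infty$.*
- **IIc.** *If $\log\phi$ is concave and $\phi(z)=\phi(1-z)$, then $W>0$ for every $r\ge1$ with $\rho\le1/2$.*

**III. (Weakly curved log-density.)** *Fix $r\notin\mathbb N$ and a strictly convex $V\in C^1[0,1]$, and let $\phi\propto e^{-\epsilon V}$ on $[0,1]$. There is $\epsilon_0=\epsilon_0(V,r)>0$ such that, for $0<|\epsilon|<\epsilon_0$, all points of $S_0$ are mass points and*

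$$S=\begin{cases}\{0,r\}\cup\bigcup_{k=1}^{n-1}[k-1+\rho,\,k]&\text{if }\epsilon>0\ \text{(log-concave noise)},\\[2pt] \bigcup_{k=0}^{n-1}[k,\,k+\rho]&\text{if }\epsilon<0\ \text{(log-convex noise)}.\end{cases}$$

*On these bands, with $t\in T$ and an error measured in $L^\infty$,*

$$f(t+k)=\epsilon\,\kappa_0(t)\,\frac{(k+1)(L-k)}{2(L+1)}+o(\epsilon),\tag{6}$$

*where $\omega:=\log(1+1/n)$ and*

$$\kappa_0(t):=\begin{cases}-\dfrac{V'(t+1-\rho)-V'(t)}{n}-\omega\,[V'(1-t)-V'(\rho-t)],&t<\rho,\\[8pt] \dfrac{V'(t)-V'(t-\rho)}{n+1}+\omega\,[V'(1+\rho-t)-V'(1-t)],&t>\rho.\end{cases}\tag{7}$$

**IV. (Linear log-density.)** *If $\phi(z)\propto e^{-\beta z}$ on $[0,1]$ with $\beta\ne0$, then $S=[0,r]$ for every $r>0$.*

For $\Lambda=0$, Case I recovers the discreteness found by Oettli. By Case IIa, uniform noise is the only noise satisfying Assumption 1 for which quantization is optimal at arbitrarily large amplitudes, or at even one integer $r$.

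*Proof of Case I.* The edge terms in (4) couple only points at integer distance. We therefore sum the second-order optimality condition along each set $t+\mathbb Z$. The estimate is in the spirit of the Lewy–Stampacchia inequality [11] and of the use of obstacle problems for interaction energies in [12].

For $B\subseteq T$ put $\mu_k(B):=\mu(B+k)$, and let $\nu:=dt+\sum_k\mu_k$. Define

$$u_k:=\frac{d\mu_k}{d\nu},\qquad\theta:=\frac{dt}{d\nu},\qquad v_k:=\phi_0u_k-\phi_1u_{k-1}.$$

We may take $u_k(t)=0$ unless $0\le k<L(t)$. For $0\le k<L(t)$, Eq. (4) shows that the measure $B\mapsto\Psi''(B+k)$ has $\nu$-density

$$D_k=\frac{\phi_1v_{k+1}}{\bar q(t+k+1)}-\frac{\phi_0v_k}{\bar q(t+k)}+\theta\,\kappa(t+k).$$

For $\nu$-almost every $t$ with $t+k\in S$ we have $D_k\ge0$ by Lemma 6.2. For $\nu$-almost every other $t$ we have $u_k=0$. Hence $\sum_ku_kD_k\ge0$, and summation by parts gives

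$$\sum_{k=0}^{L}\frac{v_k^2}{\bar q(t+k)}\le\theta\sum_{k=0}^{L-1}\kappa(t+k)\,u_k\qquad\nu\text{-a.e.}\tag{8}$$

Let $U:=\max_ku_k$. Since $u_{-1}=u_L=0$, the Cauchy–Schwarz inequality yields

$$\sum_kv_k^2=(\phi_0-\phi_1)^2\sum_ku_k^2+\phi_0\phi_1\sum_k(u_k-u_{k-1})^2\ge\frac{\phi_-^2U^2}{n}.\tag{9}$$

With $\bar q\le K$ and $|\kappa|\le K\Lambda$, Eqs. (8) and (9) imply $U\le K\Lambda n^2\theta$. This means that $\mu\le K\Lambda n^2\,dx$ on $[0,r]\setminus S_0$. Dividing by $e^{h^*}=\int q\ge n/K$ completes the proof. ∎

*Proof of Case II.* We give the idea here and the details in Appendix C. The jumps of $\ell$ along a grid obey a monotonicity relation, which leaves one grid almost empty near one end of a long input interval. The other grid alone violates $\Psi\ge0$ unless $\phi$ is constant. This gives IIa. Case IIb follows from the near uniformity of $Y$ modulo one. For IIc we show that a discrete input cannot satisfy $\Psi'(\rho)\ge0\ge\Psi'(1-)$. ∎

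*Proof of Case III.* As $\epsilon\to0$ we have $\phi=1+O(\epsilon)$ and $\Lambda=O(\epsilon)$, so $\|f\|_\infty=O(\epsilon)$ by Case I. Along a subsequence, $P^*$ therefore converges in total variation to a distribution $P^0$ on $S_0$. By (1), the output densities converge uniformly, and so do those of any fixed competing input. Hence $P^0$ is optimal for uniform noise. By uniqueness, the whole family converges to Oettli's solution [7], [9]:

$$P^0\{k\}=\frac{n-k}{n(n+1)},\qquad P^0\{k+\rho\}=\frac{k+1}{n(n+1)},\qquad 0\le k\le n-1.$$

In particular, all points of $S_0$ are mass points for small $|\epsilon|$.

Consider an output $y=k+t$ of the limiting channel.

- If $t<\rho$, then $p^0(y)=1/(n+1)$. Given $Y=y$, the noise equals $t+1-\rho$ with probability $k/n$, and $t$ otherwise.
- If $t>\rho$, then $p^0(y)=1/n$. Given $Y=y$, the noise equals $t-\rho$ with probability $(k+1)/(n+1)$, and $t$ otherwise.

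Thus $p^0=1/(L+1)$ in both cases. The limit $\ell^0$ is a step function with jumps $+\omega$ at $\rho,1+\rho,\dots,r$ and $-\omega$ at $1,\dots,n$.

The formula for $d\ell$ in Lemma 6 shows that $d\ell\to d\ell^0$ in total variation. Inserting $\phi'=-\epsilon V'\phi$ into (5), we obtain, uniformly for $x=k+t\in[0,r]\setminus S_0$,

$$\frac{\kappa(x)}{\epsilon}\to\mathbb E^0[V'(N)\mid Y=x]-\mathbb E^0[V'(N)\mid Y=x+1]+\int_{(x,x+1)}V'(y-x)\,d\ell^0(y)=\kappa_0(t).$$

Since $V'$ is continuous and strictly increasing, $\kappa_0$ is negative for $t<\rho$, positive for $t>\rho$, and bounded away from zero. For small $|\epsilon|$, therefore, $\kappa(t+k)$ has the sign of $\epsilon\kappa_0(t)$ for all $k$.

Where this sign is negative, (8) and (9) force all $u_k$ to vanish. The corresponding open intervals carry no mass.

Now take an interval between neighboring points of $S_0$ on which the sign is positive. Its endpoints belong to $S$. On a gap inside it, $\Psi'$ would be strictly increasing by Lemma 6.3, contradicting $\Psi'(x_1)\ge0\ge\Psi'(x_2-)$. Hence the interval belongs to $S$. This step adapts the gap argument of [9] for convex costs.

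On the bands we have $\Psi\equiv0$. With $f_k:=f(t+k)=O(\epsilon)$, Eq. (4) becomes

$$(L+1)(2f_k-f_{k-1}-f_{k+1})=\epsilon\kappa_0(t)+o(\epsilon),\qquad f_{-1}=f_L=0.$$

The solution of this linear system is (6). ∎

*Proof of Case IV.* Here $\phi'=-\beta\phi$ on $(0,1)$, so $\phi_1-\phi_0=-\beta$ and $w=-\beta q$ almost everywhere. By (3) and (5),

$$\kappa=\beta^2+\beta\Psi'\quad\text{almost everywhere}.$$

On a gap, Lemma 6.3 then gives $d(e^{-\beta x}\Psi')\ge\beta^2e^{-\beta x}dx$. So $e^{-\beta x}\Psi'$ is strictly increasing there, which contradicts $\Psi'(x_1)\ge0\ge\Psi'(x_2-)$. ∎

**Corollary 8 (Truncated Gaussian noise).** *Let $N$ be a standard Gaussian variable conditioned on $|N|\le\tau$, and let $|X|\le A$.*

1. *The optimal input has at most $2\lfloor A/\tau\rfloor+2$ mass points. For $A\le\tau$, they are exactly $\pm A$.*
2. *For every $\tau$, it is not discrete if $A/\tau\in[j,j+\frac12]$ for an integer $j\ge1$. The total probability of its mass points tends to zero as $A\to\infty$.*
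3. *For $\tau\ge9$, it is not discrete for any $A\ge3.6$.*

*Proof.* After rescaling, $r=A/\tau$. Statements 1 and 2 follow from Lemma 5 and Cases I, IIb and IIc.

For statement 3, a discrete optimal input would give $e^{2C}\le4n^2$ by Case I. The noise variance is at most one, so the entropy power inequality with a uniform input gives

$$e^{2C}\ge1+\frac{2A^2}{\pi e}>1+0.234\,A^2.$$

This exceeds $4n^2$ if $n=1$ and $A\ge3.6$. It also does so if $n\ge2$, because then $A\ge9(n-1)\ge4.5\,n$. ∎

### B. Capacity

**Definition 9.** Let $C_M$ be the supremum of $I(X;Y)$ over inputs on $[0,r]$ that take at most $M$ values.

**Theorem 10.** *Fix $r>0$ and a noise density satisfying Assumption 1.*

**I.** *If $W=0$, then $C_M=C$ for $M\ge2n$. If $W>0$, there are $c_1,c_2>0$, depending on $\phi$ and $r$, such that*

$$c_1M^{-2}\le C-C_M\le c_2M^{-2}\qquad\text{for all }M\ge1.$$

**II.** *Let $\phi(z)\propto e^{-\beta z}$ on $[0,1]$ with $\beta\neq0$. For $Z>0$ and $t\in T$, let $\xi_Z(t)$ be the unique real solution $\xi$ of*

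$$\sum_{k=0}^{L(t)}\exp\!\big(\beta(t+k)+e^{\beta k}\xi\big)=Z.\tag{10}$$

*There is exactly one $Z$ with $\int_0^1e^{-\beta t}\xi_Z(t)\,dt=0$, and for this value*

$$C=\log\int_0^1\sum_{k=0}^{L(t)}\exp\!\big(e^{\beta k}\xi_Z(t)\big)\,dt-h(N).\tag{11}$$

*Proof of Case I.* The first statement follows from Case I of Theorem 7. Let $W>0$. For an input $P$ with output density $p$, the definition of $\Psi$ gives the standard identity

$$C-I(P)=\int\Psi\,dP+D(p\,\|\,p^*).\tag{12}$$

Let $G:=F-F^*$ be the difference of the distribution functions. It vanishes outside $[0,r]$.

For the upper bound, place mass $1/M$ at each quantile $\min\{x\mid F^*(x)\ge j/M\}$, $j=1,\dots,M$. These points lie in $S$, so the first term of (12) vanishes. Moreover $|G|\le1/M$, and hence $|p-p^*|\le K/M$ by (1). Now use $D(p\|p^*)\le\int(p-p^*)^2/p^*$ and Lemma 5.

For the lower bound, let $P$ be any input with at most $M$ values. Let $\|\cdot\|_{(s)}$ denote the norm of $L^1([0,\infty),e^{-sy}dy)$. By (1),

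$$\phi_0\|G\|_{(s)}\le\|p-p^*\|_{(s)}+(\phi_1e^{-s}+\Lambda/s)\,\|G\|_{(s)}.$$

Choose $s$ so that the bracket is at most $\phi_0/2$. Then $\|G\|_1\le2e^{sr}\|p-p^*\|_1/\phi_0$.

Let $\zeta(x)$ be the distance from $x$ to the support of $P$. The set where $\zeta<W/(4M\|f\|_\infty)$ carries at most half of the mass of $f$. Since $\zeta$ is 1-Lipschitz and vanishes $P$-almost surely,

$$\|G\|_1\ge\int\zeta\,dP^*\ge\frac{W^2}{8M\|f\|_\infty}.$$

Pinsker's inequality and (12) finish the proof. ∎

*Proof of Case II.* By Case IV of Theorem 7, $\Psi\equiv0$. Integrating (3) by parts gives

$$0=\Psi'(x)=\phi_1\ell(x+1)-\phi_0\ell(x)+\beta\Psi(x).$$

Hence $\ell(t+k)=e^{\beta k}\ell(t)$ for $0\le k\le L(t)$. Next, (1) implies

$$\sum_{k=0}^{L(t)}e^{\beta(t+k)}q(t+k)=\phi_0\int e^{\beta x}\mu(dx)=:Z,$$

which is a tilted form of the periodization identity used in [10]. Thus $\ell(t)=\xi_Z(t)$. The condition on $Z$ is $\Psi(0)=0$. It has only one solution because $\xi_Z(t)$ increases strictly with $Z$. Finally, $e^{h^*}=\int q$ yields (11). ∎

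At $\beta=0$, Eqs. (10) and (11) reduce to the capacity $\rho\log(n+1)+(1-\rho)\log n$ of the uniform noise channel [7], [9].

### C. Discussion

The solution for uniform noise has one robust feature and one fragile feature. The possible positions of the mass points are robust, since they are fixed by the two jumps of the noise density. The absence of a continuous part is fragile. For uniform noise, $\Psi$ vanishes on the whole input interval, so an arbitrarily small effective cost can change the support. Cases III and IV of Theorem 7 show three different outcomes, according to whether the log-density is concave, convex or linear.

Corollary 8 shows that Smith's theorem is also sensitive to the noise model. Cutting off the Gaussian tails arbitrarily far out removes every interior mass point. By Theorem 10, once the input is not discrete, finite constellations approach capacity only at the rate $M^{-2}$, although the constant may be very small. For the power-constrained Gaussian channel, the approach is exponentially fast [13].

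Some questions remain open. Our threshold $r_0$ depends on the noise, and we have not determined all non-integer $r<r_0$ at which the input is discrete. Such values can exist: Case III gives a binary input for $r<1$ and small $\epsilon>0$. The band structure is proved only for weak curvature. Densities that vanish at the edges of their support are not covered.

## Appendix A: Proofs of Lemmas 3 and 5

*Proof of Lemma 3.* If inputs converge weakly to $P$, their output densities converge at every $y$ such that neither $y$ nor $y-1$ is a mass point of $P$. They are bounded by $\phi_+$, so $h(Y)$ is weakly continuous and a maximizer exists. Its output density is unique by strict concavity of the entropy. The Fourier transform of $\phi$ is entire and has isolated zeros, so the input is unique as well.

For $x\in[0,r]$ and $0<s<1$, let $p_s:=(1-s)p^*+s\phi(\cdot-x)$. Gibbs' inequality gives

$$h^*\ge h(p_s)\ge(1-s)h^*-s\int\phi(y-x)\log p_s(y)\,dy.$$

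Thus $-\int\phi(y-x)\log p_s(y)\,dy\le h^*$. Since $p_s\le\phi_+$, Fatou's lemma applies as $s\to0$ and yields $\Psi(x)\ge0$. Together with $\phi\ge\phi_-$, this shows $\log p^*\in L^1(0,r+1)$, and hence $\Psi$ is continuous. Finally, $\int\Psi\,dP^*=0$, so $\Psi=0$ on $S$. ∎

*Proof of Lemma 5. Upper bound.* Suppose $m:=\mu([s,s+1])>0$, and let $x$ be the smallest point with $\mu([s,x])\ge m/2$. Then $x\in S$ and $\mu([x,s+1])\ge m/2$. For almost every $y\in(x,x+1)$, the window $(y-1,y]$ contains $[s,x]$ or $[x,s+1]$. Hence

$$0=\Psi(x)\ge\log(\phi_-m/2).$$

Therefore $m\le2/\phi_-$ and $q\le Q:=2\phi_+/\phi_-$.

*Lower bound.* From $\ell\le\log Q$ and $\Psi\ge0$ we get $\int_0^1\phi(z)|\ell(x+z)|\,dz\le2\log Q$ for all $x\in[0,r]$. Approximating $\ell$ in $L^1$ by smooth functions shows that $\Psi$ is absolutely continuous, with

$$\Psi'(x)=\phi_1\ell(x+1)-\phi_0\ell(x)-R(x),\qquad R(x):=\int_0^1\phi'(z)\ell(x+z)\,dz,\tag{13}$$

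almost everywhere. Here $|R|\le R_0:=2\Lambda(\log Q)/\phi_-$.

We claim that

$$\mu([x-1,x))\ge1/K\qquad\text{for all }x\in S\text{ with }x>0.\tag{14}$$

Put $m_-:=\mu([x-1,x))$ and $m_+:=\mu([x,x+1))$. On $(x,x+1)$ we have $q\le\phi_+(m_-+m_+)$, so $\Psi(x)=0$ implies $m_-+m_+\ge1/\phi_+$. If $m_-\ge1/(2\phi_+)$, the claim holds. Otherwise $q((x+1)-)\ge\phi_-m_+\ge1/Q$. Since $\Psi\ge0=\Psi(x)$, there are points $x_j\uparrow x$ at which (13) holds and $\Psi'(x_j)\le0$. Passing to the limit gives

$$\phi_0\log q(x-)\ge-\phi_1\log Q-R_0.$$

As $q(x-)\le\phi_+m_-$, this proves (14).

Both $0$ and $r$ lie in $S$, since otherwise $q$ would vanish on an interval in $(0,r+1)$. For $y\in(0,r]$, let $x$ be the first point of $S$ in $[y,r]$. The interval $[y,x)$ has no mass, so

$$q(y-)\ge\phi_-\,\mu([y-1,y))\ge\phi_-\,\mu([x-1,x))\ge1/K.$$

By reflection, $q(y)\ge1/K$ for $y\in[1,r+1)$. If $r<y<1$, then $q(y)\ge\phi_-\mu([0,r])\ge1/K$. Right-continuity now gives $q\ge1/K$ on all of $[0,r+1)$. Since $q(0)=\phi_0\mu\{0\}$, the point $0$ is a mass point, and by reflection so is $r$. ∎

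## Appendix B: Proof of Lemma 6

We use Vol'pert's chain rule [14, Thm. 3.96]. If $v$ is right-continuous and of bounded variation on an interval, and $\Phi$ is $C^1$ on a compact interval containing its range, then

$$d(\Phi\circ v)=\left(\int_0^1\Phi'\big(s\,v(y)+(1-s)\,v(y-)\big)\,ds\right)dv.\tag{15}$$

By (1), $dq=\sigma+w\,dy$. Lemma 5 allows us to apply (15) with $\Phi=\log$, which gives $d\ell=dq/\bar q$.

By Fubini's theorem, the function $R$ in (13) is absolutely continuous, with $R'(x)=\int\phi'(y-x)\,d\ell(y)$ almost everywhere. The right-hand side of (13) is therefore right-continuous and of bounded variation, and it equals the right derivative of $\Psi$ everywhere on $[0,r)$. Integration by parts gives (3). Differentiation gives (4) and (5), since $\bar q=q$ outside a countable set.

*1)* By Lemma 5, $|w|\le K\Lambda$ and $|d\ell|((x,x+1))\le K$. Insert these bounds into (5).

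*2)* Apply (15) to $v=\Psi'$ and $\Phi_\delta(s):=\delta\arctan(s/\delta)$. As $\delta\to0$, the functions $\Phi_\delta\circ\Psi'$ tend to zero uniformly, so their derivatives tend to zero as distributions. The factor in (15) lies in $[0,1]$ and converges pointwise to the indicator of

$$E:=\{x\in(0,r)\mid\Psi'(x-)=\Psi'(x)=0\}.$$

By dominated convergence, the restriction of $\Psi''$ to $E$ is zero. Every $x\in S\cap(0,r)$ is a minimum of $\Psi$, so $\Psi'(x-)\le0\le\Psi'(x)$. Such a point either belongs to $E$ or is one of the countably many positive atoms of $\Psi''$.

*3)* On a gap $\mu$ vanishes, so $\sigma(dx+1)\ge0\ge\sigma(dx)$ there. Thus (4) gives $\Psi''\ge\kappa\,dx$. The endpoints of the gap belong to $S$ and are minima of $\Psi$. ∎

## Appendix C: Proof of Case II of Theorem 7

### A. Prerequisites

Let $\varphi$ be the 1-periodic extension of $\phi$ from $[0,1)$. Write $a_k:=\mu\{k\}$ and $b_k:=\mu\{k+\rho\}$.

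**Lemma 11 (One grid is not enough).** *If $\phi$ is non-constant, there is $\eta_0>0$, independent of $r$, such that*

$$\mu\big((k-1,k+2)\setminus\mathbb Z\big)\ge\eta_0\qquad\text{for all integers }0\le k\le r-1.$$

*Proof.* Since $\varphi$ is not invariant under all translations,

$$\Delta:=\sup_{x\in[0,1]}\int_0^1\phi(z)\log\frac{\phi(z)}{\varphi(z+x)}\,dz>0.$$

Let $\eta$ be the mass in question. Fix $K$ as in Lemma 5 and suppose that $2K\phi_+\eta\le1$. For $j\in\{k,k+1\}$ and $y\in(j,j+1)$ we have $0\le q(y)-a_j\varphi(y)\le\phi_+\eta$. Hence $a_j\varphi(y)\ge1/(2K)$ and

$$0\le\ell(y)-\log\big(a_j\varphi(y)\big)\le2K\phi_+\eta.$$

In particular $j\in S$, and $\Psi(j)=0$ implies $\log a_j\le h(N)$. For every $x\in[0,1]$ it follows that

$$0\le\Psi(k+x)\le h(N)+\int_0^1\phi(z)\log\varphi(z+x)\,dz+2K\phi_+\eta.$$

Thus $2K\phi_+\eta\ge\Delta$. We may take $\eta_0:=\min(1,\Delta)/(2K\phi_+)$. ∎

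**Lemma 12 (Monotonicity of the jumps).** *Let $r\notin\mathbb N$. For $0\le k\le n-1$, denote the jump of $\ell$ at $k+\rho$ by*

$$J_k=\frac{\phi_0b_k-\phi_1b_{k-1}}{\bar q(k+\rho)}.\tag{16}$$

*Then all $J_k$ are non-negative, and $\phi_1J_{k+1}\ge\phi_0J_k$ for $k\le n-2$.*

*Proof.* We have $J_0\ge0$ because $b_{-1}=0$. Suppose that $J_k\ge0$ and $k\le n-2$. If $b_k>0$, then $k+\rho\in S\cap(0,r)$, and Lemma 6.2 gives

$$\phi_1J_{k+1}-\phi_0J_k=\Psi''\{k+\rho\}\ge0.$$

If $b_k=0$, then (16) gives $J_k\le0\le J_{k+1}$. So $J_k=0$, and the inequality holds again. ∎

### B. Proof of Case IIa

For $r\in\mathbb N$, Case I shows that all mass outside $\mathbb Z$ is absolutely continuous. Each point lies in at most three of the $r$ intervals of Lemma 11. With (2) we obtain

$$W\ge\frac{r\eta_0}{3(r+1)}\ge\frac{\eta_0}{6}.$$

Now let $r\notin\mathbb N$. By reflection we may assume $\gamma:=\phi_0/\phi_1\ge1$. If $\gamma=1$, then Lemmas 5 and 12 give

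$$(n-k)J_k\le\sum_{j=k}^{n-1}J_j\le K\sum_{j=k}^{n-1}(b_j-b_{j-1})\le K.$$

If $\gamma>1$, they give $J_k\le\gamma^{k+1-n}J_{n-1}\le K\gamma^{k+1-n}$. In both cases, $(n-k)J_k$ is bounded by a constant depending only on $\phi$. By (16), $b_k\le b_{k-1}+KJ_k$. Hence there is a constant $K_\phi$, independent of $r$, with

$$b_k\le K_\phi\,\frac{k+1}{n}\qquad\text{for }0\le k\le n/2.$$

Choose $\delta\in(0,1/2]$ with $3K_\phi\delta\le\eta_0/2$. For every integer $0\le k\le\delta n-2$ we then have $b_{k-1}+b_k+b_{k+1}\le\eta_0/2$. By Lemma 11 and Case I, the absolutely continuous part of $\mu$ gives mass at least $\eta_0/2$ to $(k-1,k+2)$.

If $r\ge r_0:=4/\delta$, there are at least $\delta n/2$ such integers $k$. Since $e^{h^*}\le2n$, we conclude that $W\ge\delta\eta_0/24=:W_0$. ∎

### C. Proof of Case IIb

We wrap the output onto a circle, a device used for Gaussian noise in [3]. Two integrations by parts give, for integers $m$ with $|m|\to\infty$,

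$$\mathbb E\,e^{2\pi imN}=\frac{\phi_1-\phi_0}{2\pi im}+\frac{\phi'(1-)-\phi'(0+)}{4\pi^2m^2}+o(m^{-2}).$$

If both numerators vanished, the monotone function $(\log\phi)'$ would be constant, and $\phi_0=\phi_1$ would make $\phi$ constant. Hence there is $m_0$ such that $\mathbb E\,e^{2\pi imN}\ne0$ for $|m|>m_0$.

By (2), the divergence of $p^*$ from the uniform density on $[0,r+1]$ is at most $\log(1+1/r)$. Pinsker's inequality shows that $\mathbb E\,e^{2\pi imY}\to0$ as $r\to\infty$ for each $m\ne0$. By independence, $\mathbb E\,e^{2\pi imX}\to0$ for $|m|>m_0$.

For every real $s$ and every integer $M\ge1$,

$$P^*(s+\mathbb Z)\le\mathbb E\,\Big|\frac1M\sum_{j=1}^Me^{2\pi ij(X-s)}\Big|^2\le\frac1M\sum_{|m|<M}\big|\mathbb E\,e^{2\pi imX}\big|.$$

We apply this with $s=0$ and $s=\rho$. By Case I, $\limsup_{r\to\infty}(1-W)\le2(2m_0+1)/M$. Letting $M\to\infty$ proves the claim. ∎

### D. Proof of Case IIc

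Integer $r$ is covered by Case IIa. Let $r>1$ and $0<\rho\le1/2$, and suppose that $W=0$.

By symmetry and log-concavity, $\phi_0=\phi_1$, and $\varphi$ is a Lipschitz, non-decreasing function of the distance to $\mathbb Z$. Since $\log\phi$ is concave and non-constant,

$$\phi(\rho)=\phi(1-\rho)>\phi_0.\tag{17}$$

*Step A: the masses satisfy $a_0>a_1>0$ and $b_1>b_0>0$.* By the reflected form of Lemma 12, the downward jumps $\phi_0(a_{k-1}-a_k)/\bar q(k)$ of $\ell$ at $k=1,\dots,n$ are non-negative and non-increasing in $k$. They cannot all vanish, because $a_0>0=a_n$. Therefore the first one, $\alpha:=\ell(1-)-\ell(1)$, is positive, and $a_0>a_1\ge\dots\ge a_{n-1}$.

If $b_0=0$, then $q=a_0\phi$ on $(0,1)$, and (3) gives $\Psi'(0)=-\phi_0\alpha<0$. This contradicts $\Psi\ge0=\Psi(0)$. Hence $b_0>0$, and Lemma 12 gives $J_1\ge J_0>0$, so $b_1>b_0$. The reflected argument gives $a_{n-1}>0$, and thus $a_1>0$.

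*Step B: comparison with a periodic output.* Put

$$g_{a,b}(y):=\log\big(a\varphi(y)+b\varphi(y-\rho)\big),\qquad g:=g_{a_1,b_0}.$$

On the intervals $(\rho,1)$, $(1,1+\rho)$ and $(1+\rho,2)$, the function $\ell$ equals $g_{a_0,b_0}$, $g$ and $g_{a_1,b_1}$, respectively.

For almost every $y\in(\rho,1)$, the derivative $g_{a,b}'(y)$ is a weighted mean of $(\log\phi)'(y)$ and $(\log\phi)'(y-\rho)$. The second value is at least the first, and its weight increases with $b/a$. By Step A and periodicity, $\ell'\le g'$ on $(\rho,1)$ and $\ell'\ge g'$ on $(1+\rho,2)$.

Define

$$\Gamma_1:=\int_0^1\varphi(y)g'(y)\,dy,\qquad\Gamma_2:=\int_0^1\varphi(y-\rho)g'(y)\,dy.$$

Both $\rho$ and $1$ lie in $S\cap(0,r)$, so (3) yields

$$0\le\Psi'(\rho)\le-\phi(\rho)\alpha+\phi_0J_1+\Gamma_2,\qquad 0\ge\Psi'(1-)\ge-\phi_0\alpha+\phi(\rho)J_1+\Gamma_1.$$

Subtracting these inequalities gives

$$\big(\phi(\rho)-\phi_0\big)(\alpha+J_1)\le\Gamma_2-\Gamma_1.\tag{18}$$

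*Step C: the signs of $\Gamma_1$ and $\Gamma_2$.* Since $\varphi$ is even, integration by parts over a period gives

$$\Gamma_1=\int_0^{1/2}\varphi'(y)\,[g(-y)-g(y)]\,dy.$$

For $y,\rho\in[0,1/2]$, the distance from $y+\rho$ to $\mathbb Z$ is at least $|y-\rho|$. Hence $\varphi(y+\rho)\ge\varphi(y-\rho)$, and so $g(-y)\ge g(y)$. As $\varphi'\ge0$ on $(0,1/2)$, we obtain $\Gamma_1\ge0$.

Furthermore, $a_1\Gamma_1+b_0\Gamma_2=\int_0^1(e^g)'\,dy=0$, so $\Gamma_2\le0$. The right-hand side of (18) is therefore non-positive. The left-hand side is positive by (17) and Step A. This contradiction shows that $W>0$. ∎
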